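\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,mathtools,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}

\title{The Sample Complexity of Sparse Contextual Combinatorial Bandits\\ using Full-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies contextual bandits in which the learner selects $m\le k/2$ of $k$ labels and observes only their total reward. The rewards of all $k$ labels add up to at most $s$. \citet{EK25} asked whether such sparsity allows a sample complexity with leading term $\mathrm{poly}(s,m)/\eps^2$. We show that it does. Our algorithm, PS-FBF, finds an $\eps$-optimal policy among $N$ with probability $1-\delta$ in
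\[
\mathcal{O}\Big(\Big(\frac{sm+s^2m^2/k}{\eps^2}+\frac{k}{m\eps}\Big)\log\frac N\delta\Big)
\]
rounds. For $N\ge(4k)^4$, we prove that the first term is optimal up to a universal constant and the second up to $\mathcal{O}(\log(2k/m))$. We also show that the gain does not carry over to regret. For every $m\ge2$ and all large $T$, the minimax regret for such $N$ is $\Theta(\min(s,m)\sqrt{kT\log N})$.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, the learner sees an example, selects one of $k$ labels, and observes the reward of that label. Its goal is to compete with a class of $N$ policies. For arbitrary rewards, finding an $\eps$-optimal policy takes about $k\log N/\eps^2$ rounds. Rewards are often sparse, however, in the sense that they add up to at most $s\ll k$. Bandit multiclass classification \citep{KST08} has $s=1$. For that case, \citet{Erez24} showed that $k$ can be removed from the coefficient of $1/\eps^2$.

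\citet{EK25} extended this result to lists of $m$ labels under semi-bandit feedback, where the reward of each listed label is revealed. They obtained sample complexity $\widetilde{\mathcal{O}}((\mathrm{poly}(k)+sm/\eps^2)\log(N/\delta))$ and regret $\widetilde{\mathcal{O}}(N+\sqrt{smT\log N})$. With $b=\min(s,m)$, \citet{Erez26} improved the sample complexity to $\widetilde{\mathcal{O}}((sb/\eps^2+kb/(m\eps))\log(N/\delta))$. Both algorithms need the individual rewards. \citet{EK25} pose as an open problem whether a bound of the form $\mathrm{poly}(s,m)/\eps^2$ is possible under \emph{full-bandit feedback}, where only the total reward of the list is revealed. Their example is a recommender which, for privacy, sees how many of the displayed products were bought but not which ones.

Under full-bandit feedback, linear bandit methods \citep{DHK07,CL12} give about $b^2k\log N/\eps^2$ rounds. \citet{CHK17} and \citet{Ito19} prove regret lower bounds for this feedback, and \citet{RM20} study identification of the best list. These three works have neither contexts nor sparsity. We know of no earlier bound for general policy classes and $m\ge2$ whose leading term stays bounded as $k$ grows.

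Our starting point is the diluted bandit feedback of \citet{BM21}. They train a linear classifier which is told only whether the true label lies in its predicted set. By counting the sets that contain a given pair of labels, they find that the other members of the set distort the signal of each label by the same affine map. We use this fact to explore a single chosen label by diluting it with $m-1$ random ones. We also reverse the roles, and let the environment dilute one planted label with random ones. The contributions are as follows.
\begin{itemize}
\item We solve the open problem. The coefficient of $\log(N/\delta)/\eps^2$ in our bound is of order $sm+s^2m^2/k\le 2smb$ (Theorem~\ref{thm:upper}).
\item We show that this coefficient is optimal for all $s$, $k$ and $m\le k/2$, even for binary rewards and learners whose output lies outside the class (Theorem~\ref{thm:lower}).
\item We show that the semi-bandit regret bound has no full-bandit counterpart. The factor $\sqrt k$ returns already for $m=2$ and $s=1$ (Theorem~\ref{thm:regret}).
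\end{itemize}

The main difficulty is that a frequently rewarded label adds noise to the estimates of all labels listed with it. Semi-bandit algorithms explore with the lists proposed by the policies, and these lists may well contain such labels. Our algorithm takes at most one label per round from the policies and fills the rest of the list at random. Sparsity then keeps the added noise small.

\section{Problem Setting: Sparse Rewards with Full-Bandit Feedback}

Fix integers $1\le m\le k/2$ and $1\le s\le k$, known to the learner. A \emph{list} is a subset of $[k]$ of size exactly $m$, and $\mathbb{S}$ is the set of lists. We are given a class $\Pi$ of $N\ge2$ policies $\pi:\mathcal{X}\to\mathbb{S}$. In round $t$ there is a context $x^t\in\mathcal{X}$ and a reward vector $r^t\in[0,1]^k$ with $\|r^t\|_1\le s$. The learner sees $x^t$, predicts $S^t\in\mathbb{S}$, and observes only $Z^t=r^t(S^t)$, where $r(S)=\sum_{i\in S}r_i$. When $r^t$ indicates a single true label $y^t$, we have $Z^t=\I\{y^t\in S^t\}$, which is diluted bandit feedback. We consider two goals.
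\begin{itemize}
\item Goal 1 (PAC learning): The pairs $(x^t,r^t)$ are i.i.d.\ from an unknown distribution $\D$. Let $R(\pi)=\E_{\D}[r(\pi(x))]$. An $(\eps,\delta)$-PAC learner plays $n$ rounds and outputs $\hat\pi$ such that, for every $\D$, we have $R(\hat\pi)\ge\max_{\pi\in\Pi}R(\pi)-\eps$ with probability at least $1-\delta$.
\item Goal 2 (regret): The pairs are chosen by an oblivious, possibly randomized adversary. The learner minimizes $\max_{\pi\in\Pi}\E\sum_{t=1}^T\big(r^t(\pi(x^t))-Z^t\big)$.
\end{itemize}
Logarithms are natural. Throughout, we write
\[
\theta=\frac mk,\qquad \mu=s\theta,\qquad \alpha=\frac{k-m}{k-1}\ge\frac12,\qquad b=\min(s,m),\qquad V=k(\mu+\mu^2)=sm+\frac{s^2m^2}{k}.
\]

\section{Proposed Approach}

We first explain how to estimate the rewards of all lists when we are told which labels to explore. We then explain how to learn which labels to explore.

\subsection{Estimating Lists by Dilution: A Fixed Exploration Approach}

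For a single true label, the following identity is the counting step in Lemma~4 of \citet{BM21}. Their correction $\tau_2$ equals $(1-\alpha)/\alpha$.

\begin{lemma}\label{lem:dilute}
Let $S$ be a uniform list. For every reward vector $r$ and label $i$,
\[
\tilde r_i:=\E[r(S)\mid i\in S]=\alpha r_i+(1-\alpha)\|r\|_1\le r_i+\mu .
\]
\end{lemma}

All lists have the same size, so $\tilde r$ ranks them in the same order as $r$. We can estimate $\tilde r_i$ either by waiting for a uniform list to contain $i$, or by forcing $i$ into an otherwise uniform list. The choice can be made separately for each label.

\begin{definition}
{\bf Exploration Map:} An exploration map is a function $w:\mathcal{X}\to[0,1]^k$ with $\sum_iw_i(x)\le1$ for all $x$. Its cost is
\[
C(w)=\max_{\pi\in\Pi}C(w,\pi),\qquad\text{where}\quad C(w,\pi)=\E_{\D}\sum_{i\in\pi(x)}\frac{r_i}{\theta+w_i(x)} .
\]
\end{definition}

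Algorithm~\ref{alg:probe} plays one round and returns an estimate $\hat R(A)$ for every list $A$. When $w=0$, it is an affine variant of the usual least-squares estimator for combinatorial bandits \citep{CL12}.

\begin{algorithm}[ht]
\caption{PROBE$(w)$}\label{alg:probe}
Receive $x$. Set $w_i=w_i(x)$ and $H=\{i:w_i>\theta\}$. Take exactly one of the following branches\;
With probability $\frac12$: predict a uniform list $S$, observe $Z$, and set $\hat R(A)=\frac{2Z}{\theta}\big(|S\cap(A\setminus H)|-m\theta\big)$\;
With probability $\frac{w_i}2$, for each $i\in H$: predict a uniform list containing $i$, observe $Z$, and set $\hat R(A)=\frac{2Z}{w_i}\I\{i\in A\}$\;
With the remaining probability: predict any list and set $\hat R(A)=0$\;
\end{algorithm}

\begin{lemma}\label{lem:mean}
For every list $A$, we have $\E[\hat R(A)\mid x,r]=\alpha\, r(A)+m(1-\alpha-\theta)\|r\|_1$.
\end{lemma}

The second term does not depend on $A$, so it cancels when two policies are compared.

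\subsection{PS-FBF: Policy Selection with Full-Bandit Feedback}

The algorithm first finds a map of small cost and then uses it to estimate all policies. This two-phase plan is that of \citet{Erez24}, and low-variance exploration goes back to \citet{Dudik11}. For the first phase we adapt the method of \citet{Erez26}, who credit \citet{Cohen25}. It runs multiplicative weights with gains that favor poorly explored policies, and it bounds the total gain by a harmonic sum.

We make two changes. First, our gains are computed from the total reward of a uniform list. They are biased, but Lemma~\ref{lem:dilute} shows that the bias adds only $\mathcal{O}(sm)$ to the cost. Second, each run starts from half of the previous map. This makes the cost contract from run to run and removes the logarithm caused by the harmonic sum. Algorithm~\ref{alg:refine} describes one run, and Algorithm~\ref{alg:main} is the complete method.

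\begin{algorithm}[ht]
\caption{REFINE$(w,n)$}\label{alg:refine}
Initialize $v^0=w/2$ and let $p^1$ be uniform on $\Pi$\;
\For{$t=1,\dots,n$}{
Define $v^t_i(x)=v^{t-1}_i(x)+\frac1{2mn}\sum_{\pi}p^t(\pi)\I\{i\in\pi(x)\}$ for all $i$ and $x$\;
Receive $x^t$, predict a uniform list $S^t$ and observe $Z^t$\;
Set $u^t(\pi)=\min(Z^t,1)\max_{i\in S^t\cap\pi(x^t)}\frac{\theta}{\theta+v^t_i(x^t)}$, where an empty maximum is $0$\;
Update $p^{t+1}(\pi)\propto p^t(\pi)(1+u^t(\pi))$\;
}
Return $v^n$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{PS-FBF: Policy Selection using Full-Bandit Feedback}\label{alg:main}
Parameters: $\eps,\delta\in(0,1)$. Set $\Lambda=\log(4N/\delta)$, $J=\lceil\log_4k\rceil$ and $\sigma^2=2304(V+\eps/\theta)$\;
Initialize $w=0$\;
\If{$k>2m^2$}{
\lFor{$j=J,J-1,\dots,1$}{$w\leftarrow\mathrm{REFINE}\big(w,\lceil2^{-j}\Lambda/(\theta\eps)\rceil\big)$}
}
Run PROBE$(w)$ in $\lceil8\Lambda\rceil$ groups of $\lceil64\sigma^2/\eps^2\rceil$ rounds\;
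For each $\pi$, average $\hat R(\pi(x))$ within each group and take the median of these averages\;
Return a policy with the largest median\;
\end{algorithm}

Each step of REFINE adds mass $1/(2n)$ at every context, so its output is an exploration map. Every map is stored as a vector of weights on $\Pi$. A round therefore takes $\mathcal{O}(Nm+k)$ arithmetic operations.

\section{Sample Complexity Analysis of PS-FBF}

We need two intermediate results. The first bounds the second moment of the estimator in terms of the cost. All proofs are in the supplementary material.

\begin{lemma}\label{lem:var}
For every list $A$,
\[
\E[\hat R(A)^2\mid x,r]\le80V+24\sum_{i\in A}\frac{r_i}{\theta+w_i(x)} .
\]
\end{lemma}

The second shows that REFINE contracts the cost.

\begin{lemma}\label{lem:refine}
Let $k>2m^2$, let $w$ be an exploration map and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, the output of REFINE$(w,n)$ satisfies
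\[
C(v^n)\le\frac{C(w)}4+28sm+\frac{8\log(2N/\delta')}{n\theta^2}.
\]
\end{lemma}

Combining them gives the main upper bound.

\begin{theorem}\label{thm:upper}
For all $\eps,\delta\in(0,1)$, PS-FBF is an $(\eps,\delta)$-PAC learner with output in $\Pi$. The number of rounds it plays is at most a universal constant times
\[
\Big(\frac{sm+s^2m^2/k}{\eps^2}+\frac{k}{m\eps}\Big)\log\frac N\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:cases}
The coefficient $sm+s^2m^2/k$ is always at most $2smb$, and it is at most $2sm$ when $k\ge sm$. In particular, agnostic list classification with diluted bandit feedback takes $\mathcal{O}((m/\eps^2+k/(m\eps))\log(N/\delta))$ rounds.
\end{corollary}

This answers the question of \citet{EK25}. Our $1/\eps$ term is also smaller by a factor $b$ than that of \citet{Erez26}, although our feedback is weaker.

\section{Lower Bound Analysis}

\subsection{A Class of Independent Policies}

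Let the context $x=(x_1,\dots,x_N)$ be uniform on $\mathbb{S}^N$, and let $\pi_j(x)=x_j$. Independent random advice is also used in the lower bound of \citet{Kale14}. We measure the overlap of two lists by
\[
\xi(S,A)=\frac{|S\cap A|}{m}-\theta .
\]
Even after seeing the context, the learner cannot choose a list that overlaps much with many policies.

\begin{lemma}\label{lem:geom}
For every $\rho\in[0,k^{-2}]^N$,
\[
\text{(a) }\ \E\max_{S}\sum_j\rho_j\xi(S,x_j)^2\le\frac2k(1+\|\rho\|_1),\qquad
\text{(b) }\ \E\max_{S}\sum_j\rho_j|\xi(S,x_j)|\le3\theta(1+\|\rho\|_1).
\]
(c) For every randomized map $f$ from contexts to lists, the set $\J(f)=\{j:\E\,\xi(f(x),x_j)\ge1/4\}$ has at most $16$ elements.
\end{lemma}

The next lemma turns such averages into lower bounds for adaptive learners. For single labels, sharp dependence on $\log N$ was obtained by \citet{Ito24} and \citet{CIM25}, who split the policies into batches. We instead stop each likelihood ratio when it exceeds $\sqrt N$.

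\begin{lemma}\label{lem:info}
Let $N\ge2^{12}$ and $\delta\le1/4$. Let $\D_0,\dots,\D_N$ be finitely supported and have the same context marginal. Let $d_j(x,S)<\infty$ be the larger of the two KL divergences between the laws of $r(S)$ given $x$ under $\D_j$ and $\D_0$. Suppose that the lists are divided into regular and irregular ones, that $d_j\le\bar d$ on irregular lists, and that
\[
\E\max_{S\text{ regular}}\sum_j\rho_jd_j(x,S)\le\iota(1+\|\rho\|_1)\qquad\text{for all }\rho\in[0,N^{-1/2}]^N .
\]
Consider a learner that plays $n$ lists, at most $M$ of them irregular, and outputs $\J\subseteq[N]$ with $|\J|\le16$. If $j\in\J$ with probability at least $1-\delta$ under $\D_j$ for every $j\in[N]$, then
\[
\log(N/\delta)\le9(2n\iota+M\bar d).
\]
\end{lemma}

\subsection{Optimality of PS-FBF}

We now take $r$ to be the indicator of a set $Y$ of correct labels. The environment sometimes plants in $Y$ a label from a preferred list $A$, and dilutes it with a random number of uniform labels. Hiding a signal in correlated noise is an idea of \citet{CHK17}, and \citet{Ito19} use a uniformly distributed number of ones for this purpose. Our planting probability depends on $|Y|$, and this gives both terms of $V$ from one construction.

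\begin{lemma}\label{lem:plant}
Let $s\le k/2$ and $0<\eta\le1/2$. There are laws $Q_0$ and $(Q_A)_{A\in\mathbb{S}}$ on sets $Y$ with $|Y|\le s$, and a number $\beta\ge1/5$, such that the following holds for all lists $S$ and $A$. The mean of $|Y\cap S|$ under $Q_A$ is $\mu/2+\beta\eta\,\xi(S,A)$. Both KL divergences between the laws of $|Y\cap S|$ under $Q_A$ and $Q_0$ are at most $16\eta^2\xi(S,A)^2/(\mu+\mu^2)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $N\ge(4k)^4$, $\eps\le1/40$ and $\delta\le1/4$. There is a class of $N$ policies for which every $(\eps,\delta)$-PAC learner needs
\[
n\ge c_0\Big(\frac{sm+s^2m^2/k}{\eps^2}+\frac{k}{m\eps\log(2k/m)}\Big)\log\frac N\delta
\]
rounds, where $c_0>0$ is universal. This holds for binary rewards, and for learners that may output any randomized map from contexts to lists. For $s=1$, it holds even if every example has exactly one correct label.
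\end{theorem}

For $s=1$, the semi-bandit leading term is $\widetilde{\mathcal{O}}(\log(N/\delta)/\eps^2)$ \citep{Erez26}. Thus, as $\eps\to0$, not being told which listed label was correct costs a factor $m$, up to logarithms.

\subsection{Comparison with Regret Minimization}

PS-FBF avoids noise by leaving frequently rewarded labels out of its lists. A learner that is charged for regret pays a constant each time it does so. This leads to a different answer for Goal~2.

\begin{theorem}\label{thm:regret}
Let $2\le m\le k/2$. For every class of $N$ policies, some learner has regret at most $4b\sqrt{kT\log N}$. If $N\ge(4k)^4$ and $T\ge k^5b^6\log N$, there is a class of $N$ policies on which every learner has regret at least $\frac{1}{2880}\,b\sqrt{kT\log N}$ for some i.i.d.\ environment with binary rewards.
\end{theorem}

The upper bound is a standard combination of \citet{Auer02} and \citet{DHK07}, and we include it only for completeness. The lower bound rules out every guarantee of the form $F(k,m,s,N)+\mathrm{poly}(s,m,\log(kNT))\sqrt T$ with polynomial $F$. To see this, take $m=2$, $s=1$, $N=(4k)^4$ and $T$ a large power of $k$.

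\section{Conclusion}

We determined the leading term of the sample complexity of sparse contextual combinatorial bandits with full-bandit feedback, up to a universal constant. The algorithm and the hard instances both rest on diluting one label with random ones. We also found the minimax regret for long horizons, where the dependence on $k$ cannot be removed.

Some questions remain. The bounds on the $1/\eps$ term differ by a factor $\log(2k/m)$. The lower bounds assume $N\ge(4k)^4$, and we have not determined the regret for short horizons. Finally, PS-FBF enumerates the policies, and we have not given an oracle-efficient version.

\newpage
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs of Lemmas~\ref{lem:dilute} and~\ref{lem:mean}}

Given $i\in S$, each other label lies in $S$ with probability $\frac{m-1}{k-1}=1-\alpha\le\theta$. Thus $\tilde r_i=r_i+(1-\alpha)(\|r\|_1-r_i)$, which proves Lemma~\ref{lem:dilute}.

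Now fix $(x,r)$. For a uniform list, $\E[Z\,\I\{i\in S\}]=\theta\tilde r_i$ and $\E Z=\theta\|r\|_1$. So the uniform branch contributes $\tilde r(A\setminus H)-m\theta\|r\|_1$ to the mean of $\hat R(A)$. The branch of each $i\in A\cap H$ contributes $\tilde r_i$. The total is
\[
\tilde r(A)-m\theta\|r\|_1=\alpha r(A)+m(1-\alpha-\theta)\|r\|_1 . \qquad\qed
\]

\section{Proof of Lemma~\ref{lem:var}}

Fix $(x,r)$. If the inclusion indicators of a random set $S$ have nonpositive pairwise covariances, then $r_i^2\le r_i$ gives
\begin{equation}\label{eq:neg}
\E\, r(S)^2\le\E\, r(S)+(\E\, r(S))^2 .
\end{equation}
This applies to a uniform subset of fixed size. It also applies to a union of independent such subsets of disjoint ground sets. We treat the two kinds of branch separately.

\paragraph{The uniform branch.} Let $S$ be a uniform list and $Z=r(S)$. Put $B=A\setminus H$, $U=|S\cap B|$, $\lambda=\E U=\theta|B|$ and $X=U-\lambda$. We claim that
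\begin{equation}\label{eq:ZX}
\E[Z^2X^2]\le18\theta^2V+3\theta\, r(B).
\end{equation}
This is clear if $B$ is empty. Otherwise let $\bar r=r(B)/|B|\le1$, so that $\lambda\bar r=\theta r(B)\le\mu$. Given $U$, the sets $S\cap B$ and $S\setminus B$ are independent and uniform with their given sizes. Since $k-|B|\ge k/2$,
\[
\E[Z\mid U]\le U\bar r+\frac{ms}{k-|B|}\le3\mu+\bar r|X| .
\]
By Eq.~\eqref{eq:neg}, we get $\E[Z^2\mid U]\le3\mu+18\mu^2+\bar r|X|+2\bar rX^2$.

The expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement \citep[Theorem~4]{H63}. Comparing $U$ with a binomial variable of mean $\lambda$ gives
\[
\E X^2\le\lambda,\qquad \E X^4\le\lambda+3\lambda^2,\qquad \E|X|^3\le\tfrac12(\E X^2+\E X^4)\le\lambda+\tfrac32\lambda^2 .
\]
Therefore
\[
\E[Z^2X^2]\le\lambda(3\mu+18\mu^2)+3\lambda\bar r+\tfrac{15}2\lambda^2\bar r\le18\lambda(\mu+\mu^2)+3\theta r(B).
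\]
As $\lambda\le\theta m=\theta^2k$, Eq.~\eqref{eq:ZX} follows.

In this branch, $\hat R(A)=\frac{2Z}\theta(X-\theta|A\cap H|)$. We have $|A\cap H|^2\le m|H|\le m/\theta=k$, and $\E Z^2\le\mu+\mu^2$ by Eq.~\eqref{eq:neg}. The branch has probability $1/2$, so it contributes at most
\[
\frac4{\theta^2}\E[Z^2X^2]+4|A\cap H|^2\,\E Z^2\le76V+\frac{12r(B)}\theta .
\]

\paragraph{The forced branches.} By Eq.~\eqref{eq:neg} and Lemma~\ref{lem:dilute}, $\E[Z^2\mid i\in S]\le\tilde r_i+\tilde r_i^2\le3r_i+2(\mu+\mu^2)$. Since $\sum_{i\in A\cap H}1/w_i\le m/\theta=k$, these branches contribute at most
\[
\sum_{i\in A\cap H}\frac2{w_i}\big(3r_i+2(\mu+\mu^2)\big)\le4V+6\sum_{i\in A\cap H}\frac{r_i}{w_i}.
\]
The two contributions add up to at most $80V+12\sum_{i\in A}r_i/\max(\theta,w_i)$. The lemma follows from $\max(\theta,w_i)\ge(\theta+w_i)/2$. \qed

\section{Proof of Lemma~\ref{lem:refine}}

Both $p^t$ and the map $v^t$ are determined before round $t$. Let $\bar u^t(\pi)$ be the expectation of $u^t(\pi)\in[0,1]$ given the earlier rounds. Expectations $\E_\D$ are over a fresh pair $(x,r)$, with all maps held fixed.

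\paragraph{Bounds on the expected gain.} Fix $(x,r)$ and let $A=\pi(x)$. For $i\in A$ and a uniform list $S$, a union bound gives
\[
\PP(S\cap A=\{i\})\ge\theta\Big(1-\frac{(m-1)^2}{k-1}\Big)\ge\theta\Big(1-\frac{m^2}k\Big)\ge\frac\theta2 .
\]
These events are disjoint for different $i$, and $\min(Z,1)\ge r_i$ on the event for $i$. This bounds the gain from below. For an upper bound, replace $\min(Z,1)$ by $Z$ and the maximum by a sum. Then use $\E[Z\,\I\{i\in S\}]\le\theta(r_i+\mu)$ and $m\mu/\theta=sm$. Since $v^t\le v^n$, we obtain
\begin{equation}\label{eq:gain}
\frac{\theta^2}2C(v^n,\pi)\le\bar u^t(\pi)\le\theta^2\big(C(v^t,\pi)+sm\big).
\end{equation}

\paragraph{Multiplicative weights.} Let $G_t(\pi)=\prod_{t'\le t}(1+u^{t'}(\pi))$ and $W_t=\frac1N\sum_\pi G_t(\pi)$. Then $W_t=W_{t-1}(1+\langle p^t,u^t\rangle)$. Also, $1/(1+u)\le1-u/2$ on $[0,1]$. Hence
\[
W_t\exp\Big(-\sum_{t'\le t}\langle p^{t'},\bar u^{t'}\rangle\Big)\qquad\text{and}\qquad\frac1{G_t(\pi)}\exp\Big(\frac12\sum_{t'\le t}\bar u^{t'}(\pi)\Big)
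\]
are nonnegative supermartingales that start at $1$. We apply Markov's inequality at time $n$ and take a union bound. With probability at least $1-\delta'$, the first is at most $2/\delta'$ and the second is at most $2N/\delta'$ for all $\pi$. As $G_n(\pi)\le NW_n$, on this event
\begin{equation}\label{eq:mw}
\frac12\sum_t\bar u^t(\pi)\le\sum_t\langle p^t,\bar u^t\rangle+2\log\frac{2N}{\delta'}\qquad\text{for all }\pi.
\end{equation}

\paragraph{The total gain.} The definition of $v^t$ and the inequality $1-1/z\le\log z$ give
\[
\sum_t\sum_\pi p^t(\pi)C(v^t,\pi)=2mn\,\E_\D\sum_ir_i\sum_t\frac{v_i^t-v_i^{t-1}}{\theta+v_i^t}\le2mn\,\E_\D\sum_ir_i\log(1+y_i),
\]
where $y_i=(v_i^n-v_i^0)/(\theta+v_i^0)$. Let $\bar p=\frac1n\sum_tp^t$. Since $v^0=w/2$,
\[
y_i=\frac{\sum_\pi\bar p(\pi)\I\{i\in\pi(x)\}}{m(2\theta+w_i(x))},\qquad\text{and so}\qquad\E_\D\sum_ir_iy_i\le\frac{C(w)}m .
\]
The tangent to the logarithm at $32$ gives $\log(1+y)\le3+y/32$. Thus
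\[
\sum_t\sum_\pi p^t(\pi)C(v^t,\pi)\le n\Big(6sm+\frac{C(w)}{16}\Big).
\]
Substituting this and Eq.~\eqref{eq:gain} into Eq.~\eqref{eq:mw}, we get
\[
\frac{n\theta^2}4C(v^n)\le n\theta^2\Big(7sm+\frac{C(w)}{16}\Big)+2\log\frac{2N}{\delta'} .
\]
Dividing by $n\theta^2/4$ proves the lemma. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:cases}}

We first show that the final map satisfies $C(w)\le39sm+96\eps/\theta$ with probability at least $1-\delta/2$. Note that $C(0)\le s/\theta$. There are two cases.
\begin{itemize}
\item $k\le2m^2$: Here $w=0$ and $C(0)\le sk/m\le2sm$.
\item $k>2m^2$: Apply Lemma~\ref{lem:refine} to the run with index $j$, conditionally on the earlier runs, with $\delta'=2^{-j-1}\delta$. These failure probabilities add up to at most $\delta/2$, and $\log(2N/\delta')\le(1+j)\Lambda$. Run $j$ is followed by $j-1$ further runs. If no run fails, then
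\[
C(w)\le4^{-J}\frac s\theta+\sum_{j\ge1}4^{1-j}\Big(28sm+8(1+j)2^j\frac\eps\theta\Big)\le s+\frac{112}3sm+96\frac\eps\theta\le39sm+96\frac\eps\theta .
\]
The runs take at most $\Lambda/(\theta\eps)+J$ rounds. This is at most $2\Lambda/(\theta\eps)$, because $J\le\sqrt{2k}<1/\theta$.
\end{itemize}

Condition on such a map. By Lemma~\ref{lem:var} and $sm\le V$, each $\hat R(\pi(x))$ has second moment at most $80V+24C(w)\le\sigma^2$. By Lemma~\ref{lem:mean}, its mean is $\alpha R(\pi)+a$, where $a$ does not depend on $\pi$.

We finish with the usual median-of-means argument. By Chebyshev's inequality, a group average is farther than $\eps/4$ from its mean with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $e^{-\Lambda}=\delta/(4N)$. So all $N$ medians are within $\eps/4$ of their means with probability at least $1-\delta/4$. In that case $\alpha(\max_\pi R(\pi)-R(\hat\pi))\le\eps/2$, and $\hat\pi$ is $\eps$-optimal because $\alpha\ge1/2$. The total number of rounds is $\mathcal{O}((V/\eps^2+1/(\theta\eps))\Lambda)$, which proves the theorem.

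The corollary follows from $V=sm(1+sm/k)$ and $sm/k\le b$. \qed

\section{Proof of Lemma~\ref{lem:geom}}

Let $a_j=\one_{x_j}-\theta\one\in\mathbb{R}^k$. These vectors are independent and centered. They satisfy $\|a_j\|_2^2=m(1-\theta)\le m$ and $\xi(S,x_j)=\langle\one_S,a_j\rangle/m$. The matrix $\Sigma=\E\, a_ja_j^\top$ is invariant under permutations of the labels, sends $\one$ to zero, and has trace $m(1-\theta)$. Its other eigenvalues therefore all equal $m(1-\theta)/(k-1)\le\theta$. We also have $\|\rho\|_2\le\sqrt{\|\rho\|_1}/k\le(1+\|\rho\|_1)/k$.

(a) For every list $S$,
\[
\sum_j\rho_j\xi(S,x_j)^2\le\frac1m\Big\|\sum_j\rho_ja_ja_j^\top\Big\|_{\rm op}\le\frac{\|\rho\|_1}k+\frac1m\Big\|\sum_j\rho_j(a_ja_j^\top-\Sigma)\Big\|_F .
\]
By independence, the squared Frobenius norm has mean at most $m^2\|\rho\|_2^2$. So the right side has mean at most $\|\rho\|_1/k+\|\rho\|_2\le\frac2k(1+\|\rho\|_1)$.

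(b) Since $\xi\ge-\theta$, we have $|\xi|\le\xi+2\theta$. Hence, for every list $S$,
\[
\sum_j\rho_j|\xi(S,x_j)|\le\frac1{\sqrt m}\Big\|\sum_j\rho_ja_j\Big\|_2+2\theta\|\rho\|_1 .
\]
The right side has mean at most $\|\rho\|_2+2\theta\|\rho\|_1\le3\theta(1+\|\rho\|_1)$.

(c) Let $F(x)=\E[\one_{f(x)}\mid x]$. In $L^2(\mathcal{X};\mathbb{R}^k)$, the functions $a_j$ are orthogonal, and $F$ and each $a_j$ have squared norm at most $m$. Bessel's inequality gives $\sum_j\langle F,a_j\rangle^2\le m^2$. That is, $\sum_j(\E\,\xi(f(x),x_j))^2\le1$, so $|\J(f)|\le16$. \qed

\section{Proof of Lemma~\ref{lem:info}}

Let $\Gamma=2n\iota+M\bar d$. Let $\PP_j$ be the law of the transcript under $\D_j$, with the learner's random seed included at time $0$. Let $L^j_t$ be the likelihood ratio of $\PP_j$ to $\PP_0$ after $t$ rounds. We use the following consequence of data processing, valid for any event $E$:
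\begin{equation}\label{eq:dp}
\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2 .
\end{equation}

\paragraph{The term $\log N$.} Let $E_j$ be the event that $L^j_t>\sqrt N$ for some $t\le n$. Let $\tau_j$ be the first such $t$, or $n$ if there is none. Let $K_j=\E_j\log L^j_{\tau_j}$, which is $\mathrm{KL}(\PP_j\|\PP_0)$ restricted to the transcript stopped at $\tau_j$.

The context $x^t$ is independent of the past and has the same law under every $\PP_j$. The list $S^t$ is a function of $x^t$ and the past. So the chain rule and a change of measure give
\[
K_j\le M\bar d+\sum_{t=1}^n\E_0\big[L^j_{t-1}\,\I\{t\le\tau_j\}\,\I\{S^t\text{ regular}\}\,d_j(x^t,S^t)\big].
\]
Put $\rho^t_j=L^j_{t-1}\I\{t\le\tau_j\}/N$. This vector is determined before round $t$, its entries are at most $N^{-1/2}$, and $\E_0\|\rho^t\|_1\le1$. Applying the hypothesis conditionally on the past, we get $\frac1N\sum_jK_j\le\Gamma$.

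The event $E_j$ is determined by the stopped transcript. Since $\E_0L^j_{\tau_j}=1$, we have $\PP_0(E_j)\le N^{-1/2}$. Thus Eq.~\eqref{eq:dp} gives $K_j\ge\frac12\PP_j(E_j)\log N-\log2$. Outside $E_j$ we have $L^j_n\le\sqrt N$, so
\[
\tfrac34\le\PP_j(j\in\J)\le\PP_j(E_j)+\sqrt N\,\PP_0(j\in\J).
\]
The last term averages to at most $16/\sqrt N\le1/4$ over $j$. Hence $\frac1N\sum_j\PP_j(E_j)\ge\frac12$. Using $N\ge2^{12}$, we conclude that
\[
\Gamma\ge\tfrac14\log N-\log2\ge\tfrac16\log N\ge2\log2 .
\]

\paragraph{The term $\log(1/\delta)$.} The chain rule and the hypothesis with $\rho_j=1/N$ give $\frac1N\sum_j\mathrm{KL}(\PP_0\|\PP_j)\le\Gamma$. The event $\{j\notin\J\}$ has probability at most $\delta$ under $\PP_j$. Its probability under $\PP_0$ averages to at least $1/2$. By Eq.~\eqref{eq:dp}, $\Gamma\ge\frac12\log(1/\delta)-\log2$, so $\log(1/\delta)\le3\Gamma$. Adding $\log N\le6\Gamma$ completes the proof. \qed

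\section{Proof of Lemma~\ref{lem:plant}}

Here and below we use the following fact. If $P$ and $P_0$ have the same finite support and $P\ge P_0/2$, then
\begin{equation}\label{eq:chi}
\max\{\mathrm{KL}(P\|P_0),\mathrm{KL}(P_0\|P)\}\le2\chi^2(P\|P_0),\qquad\text{where }\chi^2(P\|P_0)=\sum_z\frac{(P(z)-P_0(z))^2}{P_0(z)} .
\end{equation}
It follows by applying $\mathrm{KL}\le\chi^2$ in each direction.

\paragraph{Construction.} For $0\le\ell\le s+1$, let $\phi_\ell=\min(\ell,s+1-\ell)/(s+1)\le1/2$. For $\ell\le s$, let $\kappa_\ell=\phi_\ell/(1-\ell/k)\le1$. Under both laws, the size $\ell=|Y|$ is uniform on $\{0,\dots,s\}$. Under $Q_0$, the set $Y$ is a uniform $\ell$-set. Under $Q_A$, with probability $\eta\kappa_\ell$ we draw a uniform label of $A$ and let $Y$ be a uniform $\ell$-set containing it. Otherwise $Y$ is a uniform $\ell$-set. Note that $\kappa_0=0$ and $Q_A\ge Q_0/2$.

\paragraph{The law of the feedback.} Fix $S$ and a label $o\notin S$, and write $\xi=\xi(S,A)$. Let $P_A$ and $P_0$ be the laws of $|Y\cap S|$ under $Q_A$ and $Q_0$. We need two more laws of $|Y\cap S|$. Let $h_\ell$ be its law when $Y$ is a uniform $\ell$-subset of $[k]\setminus\{o\}$. Let $g_\ell$ be its law when $Y$ is a uniform $\ell$-set containing a fixed label of $S$.

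If $Y$ is a uniform $\ell$-set containing a fixed label outside $S$, the law is $h_{\ell-1}$. The planted label lies in $S$ with probability $\theta+\xi$, so a planted set gives the law $(\theta+\xi)g_\ell+(1-\theta-\xi)h_{\ell-1}$.

For a uniform $\ell$-set with $\ell\ge1$, we compute the law in two ways. We condition either on whether a random element of $Y$ lies in $S$, or on whether $o\in Y$. This gives
\begin{equation}\label{eq:two}
\theta g_\ell+(1-\theta)h_{\ell-1}=\frac\ell kh_{\ell-1}+\Big(1-\frac\ell k\Big)h_\ell .
\end{equation}
Equivalently, $\theta(g_\ell-h_{\ell-1})=(1-\ell/k)(h_\ell-h_{\ell-1})$. Summing by parts with $\phi_0=\phi_{s+1}=0$, we obtain
\begin{equation}\label{eq:diff}
P_A-P_0=\frac{\eta\xi}{s+1}\sum_{\ell=1}^s\kappa_\ell(g_\ell-h_{\ell-1})
=\frac{\eta\xi}{(s+1)\theta}\sum_{\ell=1}^s\phi_\ell(h_\ell-h_{\ell-1})
=\frac{\eta\xi}{(s+1)\theta}\sum_{\ell=0}^s(\phi_\ell-\phi_{\ell+1})h_\ell .
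\end{equation}

\paragraph{The mean.} The mean of $P_0$ is $\mu/2$, and that of $h_\ell$ is $\ell m/(k-1)$. By the second sum in Eq.~\eqref{eq:diff}, the mean of $P_A$ is $\mu/2+\beta\eta\xi$ with
\[
\beta=\frac k{k-1}\cdot\frac{1}{s+1}\sum_{\ell=1}^s\phi_\ell=\frac k{k-1}\cdot\frac{\lfloor(s+1)^2/4\rfloor}{(s+1)^2}\ge\frac29 .
\]

\paragraph{The divergences.} The right side of Eq.~\eqref{eq:two} and $s\le k/2$ give $P_0\ge\frac1{2(s+1)}\sum_{\ell=0}^sh_\ell$. Also, $|\phi_\ell-\phi_{\ell+1}|\le1/(s+1)$. So the third sum in Eq.~\eqref{eq:diff} yields the pointwise bound
\[
|P_A-P_0|\le\frac{2\eta|\xi|}\mu P_0 .
\]
The first sum yields $\|P_A-P_0\|_1\le2\eta|\xi|$. Together they give $\|P_A-P_0\|_1\le2\eta|\xi|\min(1,1/\mu)$. Therefore
\[
\chi^2(P_A\|P_0)\le\frac{2\eta|\xi|}\mu\|P_A-P_0\|_1\le\frac{4\eta^2\xi^2}{\max(\mu,\mu^2)}\le\frac{8\eta^2\xi^2}{\mu+\mu^2}.
\]
Now apply Eq.~\eqref{eq:chi}. \qed

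\section{Proof of Theorem~\ref{thm:lower}}

We use the class $\pi_j(x)=x_j$ and set $\eta=20\eps\le1/2$. Given laws $Q_0$ and $(Q_A)$, let $r=\one_Y$, where $Y\sim Q_{x_j}$ under $\D_j$ and $Y\sim Q_0$ under $\D_0$. In both families below, the mean reward of $S$ under $Q_A$ is a constant plus $\beta\eta\,\xi(S,A)$, with $\beta\ge1/5$.

Since $\xi(x_j,x_j)=1-\theta\ge1/2$, an output $f$ that is $\eps$-optimal under $\D_j$ satisfies
\[
\E\,\xi(f(x),x_j)\ge\frac12-\frac\eps{\beta\eta}\ge\frac14 .
\]
So $j\in\J(f)$, and $|\J(f)|\le16$ by Lemma~\ref{lem:geom}(c). The assumption on $N$ gives $N\ge2^{12}$ and $N^{-1/2}\le k^{-2}$. Lemma~\ref{lem:info}, with all lists regular, now gives $n\ge\log(N/\delta)/(18\iota)$. It remains to compute $\iota$.

\begin{itemize}
\item \emph{Planted sets.} Let $s\le k/2$ and use the laws of Lemma~\ref{lem:plant}. By Lemma~\ref{lem:geom}(a), we can take $\iota=32\eta^2/V$. This gives the first term of the theorem. If $s>k/2$, we use $\lfloor k/2\rfloor\ge s/3$ in place of $s$, which lowers $V$ by a factor of at most $9$.

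\item \emph{One correct label.} Let $Y=\{y\}$. Under $Q_0$, the label $y$ is uniform on $[k]$. Under $Q_A$, it is uniform on $A$ with probability $\eta$, and uniform on $[k]$ otherwise. The feedback is Bernoulli with mean $\theta$ under $Q_0$ and mean $p=\theta+\eta\xi$ under $Q_A$, so $\beta=1$. We have $p\ge\theta/2$ and $1-p\ge(1-\theta)/2$. The sum of the two KL divergences is
\[
(p-\theta)\log\frac{p(1-\theta)}{\theta(1-p)}\le\eta|\xi|\log\frac2\theta,
\]
because the ratio lies in $[1/4,2/\theta]$ and $4\le2/\theta$. By Lemma~\ref{lem:geom}(b), we can take $\iota=3\theta\eta\log(2/\theta)$. This gives the second term.
\end{itemize}

Both families use the same class, so $n$ is at least the average of the two bounds. For the second family, Eq.~\eqref{eq:chi} also gives $d_j\le4\eta^2\xi^2/\theta$, so $\iota=8\eta^2/m$ is valid as well. When $s=1$ we have $V\le2m$, and this family alone gives both terms. \qed

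\section{Proof of Theorem~\ref{thm:regret}}

\paragraph{The hard instances.} Let $c=\min(s,m-1)$, so that $c\ge1$ and $c+1\ge b$. Call $c$ fixed labels the \emph{core}, and call the other $k'=k-c\ge k/2$ labels \emph{outer}. Put $m'=m-c\ge1$ and $\theta'=m'/k'\le1/2$. The context consists of $N$ independent uniform $m'$-sets $x_j$ of outer labels. The list $\pi_j(x)$ is the core together with $x_j$. In this proof, $\xi$, $\J(f)$ and Lemma~\ref{lem:geom} refer to the parameters $(k',m')$. Set
\[
\eta=\frac b{10}\sqrt{\frac{k\log N}T}\le\frac1{10k^2b^2},\qquad
\psi_\ell=\frac{\min(\ell+1,c-\ell)}{2(c+1)}\le\frac14\quad(-1\le\ell\le c).
\]

To generate $Y$, draw $\ell$ uniformly from $\{0,\dots,c\}$ and take a uniform $\ell$-subset of the core. With probability $\psi_\ell$, add an independently drawn outer label $y$. Under $\D_0$, the label $y$ is uniform. Under $\D_j$, it is uniform on $x_j$ with probability $\eta$, and uniform on the outer labels otherwise. Since $\psi_c=0$, we have $|Y|\le c\le s$. An outer label is added with probability
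\[
\beta=\frac{\lfloor(c+1)^2/4\rfloor}{2(c+1)^2}\in\Big[\frac19,\frac18\Big].
\]

\paragraph{Information per round.} Call a list regular if it contains the core. There are two cases.
\begin{itemize}
\item The list is regular, with outer part $S'$. Let $\xi=\xi(S',x_j)$. The feedback has the law
\[
\PP(Z=z)=\frac{1+p(\psi_{z-1}-\psi_z)}{c+1},\qquad z=0,\dots,c,
\]
where $p=\theta'$ under $\D_0$ and $p=\theta'+\eta\xi$ under $\D_j$. Each of these probabilities is at least $\frac3{4(c+1)}$. The two laws differ by at most $\frac{\eta|\xi|}{2(c+1)^2}$ at each point. Thus $\chi^2\le\frac{\eta^2\xi^2}{3(c+1)^2}$, and Eq.~\eqref{eq:chi} gives $d_j\le\eta^2\xi^2/b^2$. By Lemma~\ref{lem:geom}(a), we can take $\iota=4\eta^2/(kb^2)$.
\item The list is irregular. By data processing, $\chi^2$ is at most its value for the two laws of $y$, which is $\eta^2(k'/m'-1)$. By Eq.~\eqref{eq:chi}, we can take $\bar d=2\eta^2k$.
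\end{itemize}

\paragraph{Regret per round.} Under $\D_j$ and given $x$, each core label has mean reward $1/2$, and each outer label has mean reward at most $1/8$. The best list is $\pi_j(x)$. An irregular list falls short of it by at least $1/4$, because replacing an outer label by a missing core label gains at least that much. A regular list falls short by $\beta\eta(1-\theta'-\xi(S',x_j))\le1/4$.

\paragraph{Lower bound on the regret.} As in \citet{CIM25}, we turn a learner with small regret into an identification procedure. Suppose that a learner has regret at most $\beta\eta T/32$ under every $\D_j$ with $j\in[N]$.

Its seed and history before round $t$ determine a map $f_t$ from contexts to lists. Define a randomized map $f$ as follows. Choose $t\in[T]$ uniformly. Return the outer part of $f_t(x)$ if this list is regular, and a fixed $m'$-set of outer labels otherwise. Let $G=\sum_t(R(\pi_j)-R(f_t))\ge0$, whose mean under $\D_j$ is the regret. The previous paragraph shows that
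\[
\beta\eta T\big(1-\theta'-\E\,\xi(f(x),x_j)\big)\le G,
\]
where the expectation is over $t$ and a fresh context. By Markov's inequality, $G\le\beta\eta T/4$ with probability at least $7/8$, and then $j\in\J(f)$.

The expected number of irregular rounds is at most four times the regret, hence at most $\eta T/8$. So this number exceeds $\eta T$ with probability at most $1/8$. Modify the learner so that it plays a fixed regular list whenever it would exceed $\eta T$ irregular rounds, and so that it outputs $\J(f)$. The modified learner succeeds with probability at least $3/4$ under each $\D_j$. Lemma~\ref{lem:info} with $M=\eta T$ gives
\[
\log N\le\frac{72T\eta^2}{kb^2}+18T\eta^3k\le\frac{90T\eta^2}{kb^2}=0.9\log N,
\]
which is a contradiction. Hence, under some $\D_j$, the regret exceeds $\beta\eta T/32\ge b\sqrt{kT\log N}/2880$.

\paragraph{Upper bound on the regret.} Every list has reward in $[0,b]$, so the claim is trivial for $T<4k\log N$. Otherwise let $\gamma=\sqrt{k\log N/T}\le1/2$ and $\lambda=\gamma/(bk)$. In round $t$, play a uniform list with probability $\gamma$. Otherwise play $\pi(x^t)$ with $\pi\sim p^t$. Let $M_t$ be the conditional expectation of $\one_{S^t}\one_{S^t}^\top$, and set
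\[
\hat r^t=Z^tM_t^{-1}\one_{S^t},\qquad p^{t+1}(\pi)\propto p^t(\pi)\exp\big(\lambda\,\hat r^t(\pi(x^t))\big),
\]
with $p^1$ uniform. The estimate $\hat r^t$ is unbiased for $r^t$.

For a uniform list, the matrix $M_0=\E\,\one_S\one_S^\top=\Sigma+\theta^2\one\one^\top$ is invertible. By symmetry, $\one_A^\top M_0^{-1}\one_A$ is the same for all lists $A$, and its average is $k$. Since $M_t\succeq\gamma M_0$, we get $|\lambda\hat r^t(A)|\le1$. Moreover, conditionally on the past and on $(x^t,r^t)$,
\[
\E\sum_\pi p^t(\pi)\,\hat r^t(\pi(x^t))^2\le b^2\sum_\pi p^t(\pi)\,\one_{\pi(x^t)}^\top M_t^{-1}\one_{\pi(x^t)}\le\frac{b^2k}{1-\gamma}\le2b^2k .
\]
The exponential weights inequality, which follows from $e^z\le1+z+z^2$ for $|z|\le1$, bounds the regret by
\[
\frac{\log N}\lambda+2\lambda b^2kT+\gamma bT=4b\sqrt{kT\log N}. \qquad\qed
\]

\end{document}
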